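# Trend estimation at the independent-data rate for fractional autoregressive processes with unequal seasonal coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long memory slows down the estimation of a trend in a stationary series. We show that seasonal dynamics can remove this loss. A deterministic trend, common to all seasons and lying in a known Sobolev ball of integer order $\beta$, is added to a stable first order seasonal autoregression of known period. The driving noise is Gaussian with memory parameter $d>0$, not a half-integer. This covers persistent fractional Gaussian noise, random walks and fractional Brownian motion. Suppose that the seasonal coefficients are not all equal. For $d<1$, an estimator that uses neither the coefficients nor the noise spectrum attains the exact Pinsker bound of a regression with independent errors. This bound cannot be improved even if the error law is known. For larger $d$ and unknown coefficients, we find the minimax order, in probability, of the squared error from $n$ cycles. It is $n^{-2(\beta+1-d)/(2\beta+1)}$ for $1\le d<\beta+1$ and $(\log n)^{-2}$ for $d=\beta+1$. For $d>\beta+1$ no estimator is uniformly consistent.

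**Keywords:** seasonal autoregression; long memory; trend; minimax rate; Pinsker bound

## 1. INTRODUCTION

River flows, temperatures and many economic series are both seasonal and persistent. Cai and Shang (2025) combine the two features in the seasonal fractional autoregressive process (SFAR). Its first order version is
$$X_{kT+u}=\phi(u)X_{(k-1)T+u}+\epsilon_{kT+u},\qquad u=1,\dots,T,\tag{1}$$
where $u$ is the season, $k$ is the cycle and $|\phi(u)|<1$. Their noise is fractional Gaussian noise (fGn) with Hurst index $H$, whose spectral density has order $|\omega|^{-2d}$ at zero, with $d=H-\frac12$. They estimate the parameters, relying on the cycle totals for $H$ and for their one-step procedure. The model has no trend, and in their study of the Colorado River they discard the years after 1962 because the flow changes then.

Separating such changes from slow excursions of the noise is a central difficulty of long memory. A trend can imitate the Hurst effect (Bhattacharya et al., 1983), and persistence can make an apparent trend insignificant (Cohn and Lins, 2005). Under stationary long memory, the best linear unbiased estimator of the mean has variance of order $n^{2d-1}$ (Adenstedt, 1974). For a trend with $\beta$ derivatives, the minimax squared error has order
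$$n^{-2\beta(1-2d)/(2\beta+1-2d)}\tag{2}$$
(Hall and Hart, 1990; Wang, 1996). The exponent tends to zero as $d\uparrow\frac12$.

Two ways around this loss are known. Coefficients of oscillating or randomized regressors can be estimated at rate $\sqrt n$ (Yajima, 1991; Künsch et al., 1993). In nonparametric regression, a random design removes most of the effect of long memory (Efromovich, 1999; Yang, 2001). A trend in time, however, does not oscillate and cannot be randomized.

Our starting point is that the seasons supply the oscillation. Add a slowly varying trend $\mu$ to (1) and apply the autoregressive filter. The result is approximately $(1-\phi(u))\mu+\epsilon$. If $\phi$ is not constant, part of the trend has moved to the seasonal frequencies, where the noise spectrum is bounded. For known coefficients, stationary noise and a parametric trend, this is the situation of Yajima (1991).

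The difficulty lies in the unknown coefficients. Any error in them lets the persistent noise leak into the estimate, and they must be learned in the presence of the unknown trend. We determine the resulting minimax order of the squared error, allowing nonstationary noise. For nonconstant $\phi$, integer $\beta$, and $d>0$ not a half-integer, it is
$$r_n=\begin{cases}n^{-2\beta/(2\beta+1)},&0<d\le1,\\ n^{-2(\beta+1-d)/(2\beta+1)},&1<d<\beta+1,\\ (\log n)^{-2},&d=\beta+1,\\ 1,&d>\beta+1.\end{cases}\tag{3}$$
For $d<1$ we also obtain the exact constant. With $H=0.9$ and $\beta=2$, the rate $n^{-4/21}$ in (2) becomes $n^{-4/5}$. At $d=1$, a bounded trend is recovered at the independent-data rate from underneath a random walk of size $\sqrt n$.

The estimator combines ideas with earlier sources. Cointegration between seasons is familiar from periodically integrated models (Boswijk and Franses, 1996). Regression in a low frequency band is due to Robinson (1994) for long memory series, and Chen and Hurvich (2003) use differencing and tapering to allow polynomial trends. Estimating the linear part after removing the smooth part is standard in partially linear models (Speckman, 1988). Our weighting of seasons follows the principle of optimal fingerprints (Hasselmann, 1993). The final smoother and its least favourable prior are those of Pinsker (1980) and Nussbaum (1985). To our knowledge, the rates (3) and the sharp adaptation to the error law are new.

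Section 2 constructs the estimator and Section 3 gives the matching lower bounds. Section 4 treats slopes and level shifts, and Section 5 discusses the scope of the results. The proofs are in Section 6 and the supporting lemmas in Section 7.

## 2. Trend estimator of SFAR models

### 2.1. Problem statements and assumptions

The period $T\ge2$ is fixed and known. Write $\mathbf X_k=(X_{kT+1},\dots,X_{kT+T})^\top$, with coordinates $X_{k,u}$, and define $\boldsymbol\epsilon_k$ likewise. We observe
$$\mathbf Z_k=\mathbf s+\mu(k/n)\mathbf 1+\mathbf X_k,\qquad k=1,\dots,n,\tag{4}$$
where $\mathbf s\in\mathbb R^T$ contains unknown seasonal means. For a known integer $\beta\ge1$ and a known $Q>0$, the trend belongs to
$$\mathcal W=\Big\{\mu:\int_0^1\big(\mu^2+(\mu^{(\beta)})^2\big)\le Q\Big\}.$$
Let $B$ be the lag operator and $\nabla=1-B$, each acting on the index of the sequence that follows it.

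$A_0$: $\mathbf X_k=\Phi(B)^{-1}\boldsymbol\epsilon_k$, where $\Phi$ is a real $T\times T$ matrix polynomial with $\det\Phi(z)\ne0$ for $|z|\le1$.

$A_1$: $d>0$ and $d-\frac12\notin\mathbb Z$. The function $f$ is even, $2\pi$-periodic and continuous outside $2\pi\mathbb Z$, with $f(\omega)\asymp|\omega|^{-2d}$ on $[-\pi,\pi]$. With $\nu=\lfloor d+\frac12\rfloor$, the sequence $\nabla^\nu\epsilon$ is centred, stationary and Gaussian, with spectral density $|1-e^{-i\omega}|^{2\nu}f(\omega)$. Finally, $\epsilon_t=0$ for $1-\nu\le t\le0$.

$A_2$: $\Phi(1)\mathbf 1$ is not a multiple of $\mathbf 1$.

Condition $A_0$ includes SFAR($p$) models, periodic autoregressions and seasonal scale factors. Condition $A_1$ includes fGn with $H=d+\frac12>\frac12$ and fractional Brownian motion with Hurst index $d-\frac12$. In model (1), $A_2$ says that $\phi$ is not constant.

For $\mathbf b\in\mathbb R^T$ define
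$$J(\mathbf b)=\frac1{2\pi T}\sum_{j=1}^{T-1}\frac{\big|\sum_{u}(\Phi(1)\mathbf b)_u\,e^{2\pi iju/T}\big|^2}{f(2\pi j/T)},\qquad J=J(\mathbf 1).$$
Then $J(\mathbf b)=0$ exactly when $\mathbf b$ is a multiple of $\mathbf a=\Phi(1)^{-1}\mathbf 1$. In particular, $A_2$ is equivalent to $J>0$. In model (1) with $T=2$, we have $J=(\phi(1)-\phi(2))^2/(4\pi f(\pi))$.

The Pinsker bound for $n$ observations with independent errors of variance $1/J$ is
$$\mathcal P_n(J)=(2\beta+1)Q\,h^{2\beta},\qquad h=h(J)=\Big(\frac{\beta}{\pi(\beta+1)(2\beta+1)QnJ}\Big)^{1/(2\beta+1)}.\tag{5}$$

**Notation:** We identify $\mu$ with the vector $(\mu(k/n))_{k\le n}$. For $x\in\mathbb R^n$, $\|x\|$ is the Euclidean norm, $x^\circ$ is $x$ minus its average, and $\mathcal Fx(\lambda)=\sum_kx_ke^{ik\lambda}$. Since $\mathbf s$ absorbs constants, the error of an estimator is
$$\mathcal E_n(\hat\mu)=n^{-1}\|\hat\mu-\mu^\circ\|^2 .$$
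Spectral densities integrate to the variance. The letters $c,C$ denote positive constants.

### 2.2. Removing the long memory with a seasonal contrast

Fix an integer $q\ge\max(\beta,d)+1$. The choice $q=\beta+2$ serves for all $d\le\beta+1$. Call $u\in\{2,\dots,T\}$ a *pivot* if $a_u\ne a_1$. One exists under $A_2$. Given a pivot, put $D_k=X_{k,u}-X_{k,1}$, and let a prime delete coordinate $u$ of a vector.

**Proposition 2.1.** *Under $A_0$–$A_2$ there are $\boldsymbol\gamma_0,\dots,\boldsymbol\gamma_{q-1}\in\mathbb R^{T-1}$, depending only on the pivot and continuously on $\Phi$, such that*
$$\mathbf e_k=\mathbf X_k'-\sum_{r<q}\boldsymbol\gamma_r\nabla^rD_k$$
*is stationary with a continuous spectral density matrix $F_e$. The matrix $\Omega=2\pi F_e(0)$ is invertible. With $N\mathbf b=\mathbf b'-(b_u-b_1)\boldsymbol\gamma_0$,*
$$(N\mathbf b)^\top\Omega^{-1}N\mathbf b=J(\mathbf b).$$
*In particular, $\mathbf 1^\top\Omega^{-1}\mathbf 1=J$.*

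The observed contrast $\tilde D_k=Z_{k,u}-Z_{k,1}$ equals $D_k$ plus a constant. It carries the long memory and none of the trend.

### 2.3. The estimator and its asymptotic properties

Fix $\chi\in C_c^\infty(0,1)$ with $\int(\chi^{(q)})^2=1$. For a block length $L$, define
$$[x]_{j,L}=L^{q-1/2}\sum_k\chi(k/L-j)\,\nabla^qx_k,\qquad 0\le j<M=\lfloor n/L\rfloor .$$
Put $\ell=\lceil n^{2\beta/(2\beta+1)}\rceil$ and $m=\lfloor n/\ell\rfloor$, so that $m\asymp n^{1/(2\beta+1)}$ and $m^2\le\ell$. Write $[x]_j=[x]_{j,\ell}$. Define the symmetric matrix $K$ and the smoother $S_h$ by
$$x^\top Kx=n^{2\beta}\sum_{k=\beta+1}^n(\nabla^\beta x_k)^2,\qquad S_h=(I-h^\beta K^{1/2})_+ .$$

**Step 1.** Choose $u\ge2$ to maximize $\sum_j[Z_{\cdot,u}-Z_{\cdot,1}]_j^2$.

**Step 2.** Let $(\hat{\boldsymbol\gamma}_r)$ minimize
$$\sum_j\Big|[\mathbf Z']_j-\sum_{r<q}\mathbf g_r[\nabla^r\tilde D]_j\Big|^2+\sum_{r<q}|\mathbf g_r|^2 .$$
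Set $\tilde{\mathbf Z}_k=\mathbf Z_k'-\sum_r\hat{\boldsymbol\gamma}_r\nabla^r\tilde D_k$ for $k\ge q$, and $\tilde{\mathbf Z}_k=\tilde{\mathbf Z}_q$ for $k<q$.

**Step 3.** With $L=\lceil\ell/\log n\rceil$, let $\hat\Omega$ be the average over $j$ of $[\tilde{\mathbf Z}]_{j,L}[\tilde{\mathbf Z}]_{j,L}^\top$. Set
$$\hat J=\mathbf 1^\top\hat\Omega^{-1}\mathbf 1,\qquad \hat{\mathbf w}=\hat\Omega^{-1}\mathbf 1/\hat J,\qquad \tilde Y_k=\hat{\mathbf w}^\top\tilde{\mathbf Z}_k.$$

**Step 4.** Set $\hat h=h(\hat J)$ and $\hat\mu=(S_{\hat h}\tilde Y)^\circ$. If $\hat\Omega$ is singular, set $\hat\mu=0$.

The case $d=\beta+1$ needs a variant $\bar\mu$. Average the coefficients of Step 2 over all block lengths that are powers of two in $[\ell,\ell\sqrt m]$. Form $\tilde{\mathbf Z}$ with this average, apply $S_{1/m}$ to its first coordinate, and centre.

**Theorem 2.2.** *Assume $A_0$–$A_2$. The following hold uniformly in $\mu\in\mathcal W$, in $\mathbf s$, and in $\Phi$ ranging over a compact set of polynomials of bounded degree that satisfy $A_0$ and $A_2$.*

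1. *If $d<1$, then $\mathcal E_n(\hat\mu)\le(1+o_{\mathbb P}(1))\mathcal P_n(J)$.*
2. *If $1\le d<\beta+1$, then $\mathcal E_n(\hat\mu)=O_{\mathbb P}(r_n)$.*
3. *If $d=\beta+1$, then $\mathcal E_n(\bar\mu)=O_{\mathbb P}(r_n)$.*
4. *If $\Phi$ is known, choose $u$ to maximize $|a_u-a_1|$ and use the true $\boldsymbol\gamma_r$ in Step 2. Then the bound in part 1 holds for every $d$.*

For $d>\beta+1$, the zero estimator has error $O(r_n)$.

The trend need not affect all seasons equally. If its seasonal profile is unknown, its shape is still recovered at the same rate.

**Proposition 2.3.** *Assume $A_0$–$A_2$ and $d<\beta+1$. In (4), replace $\mathbf 1$ by a fixed unknown $\mathbf b$ that is not a multiple of $\mathbf a$. Perform Steps 1 and 2. There is a random vector $\hat{\mathbf c}$, with $\mathbb P(|\hat{\mathbf c}|\ge c)\to1$, such that uniformly in $\mu\in\mathcal W$,*
$$n^{-1}\sum_{v\ne u}\big\|(S_{1/m}\tilde Z_{\cdot,v})^\circ-\hat c_v\mu^\circ\big\|^2=O_{\mathbb P}(r_n).$$

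**Remark 1.** The excluded profile $\mathbf a$ is that of a trend entering the recursion together with $\epsilon$. Our method gains nothing for such a trend.

**Remark 2.** The trend may instead be evaluated at the exact times $(k-1+u/T)/n$. This changes the mean vector by $O(n^{-1/2})$ in norm. By Lemma 7.5, the law of the data then changes by $o(1)$ in total variation.

## 3. Optimality of the trend estimator

In this section, infima are over all estimators, and both $\mathbf s=0$ and $f$ may be known.

**Theorem 3.1.** *Assume $A_0$–$A_2$, and let $\Phi$ be known. For every $\alpha>0$,*
$$\inf_{\tilde\mu}\sup_{\mu\in\mathcal W}\mathbb P\big(\mathcal E_n(\tilde\mu)\ge(1-\alpha)\mathcal P_n(J)\big)\longrightarrow1 .$$
*If $A_2$ fails, the same holds with any positive number in place of $J$, so the independent-data rate is unattainable.*

**Theorem 3.2.** *Consider model (1) with $\phi\in(-1,1)^T$, under $A_1$ with $d\ge1$. If $d\le\beta+1$, then for every $C_0>0$ there are $\phi_n=\phi+o(n^{-1/2})$ such that*
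$$\liminf_{n\to\infty}\ \inf_{\tilde\mu}\ \max_{\varphi\in\{\phi,\phi_n\}}\ \sup_{\mu\in\mathcal W}\ \mathbb P_{\varphi,\mu}\big(\mathcal E_n(\tilde\mu)\ge C_0r_n\big)>0 .$$
*If $d>\beta+1$, this holds for some $C_0>0$.*

Together with Theorem 2.2, these results give three thresholds for estimation that is locally uniform in a nonconstant $\phi$. The Pinsker bound is attainable exactly when $d<1$. Its rate is attainable exactly when $d\le1$. Consistency is possible exactly when $d\le\beta+1$.

**Remark 3.** For $d>\beta+\frac12$, the rescaled noise is itself as smooth as the trend. Consistency survives for another half derivative because a deterministic trend cannot align with the realized noise.

## 4. Application to slopes and level shifts

Let $\psi$ be a known function on $[0,1]$, Lipschitz between finitely many jumps and not almost everywhere constant. Examples are a linear trend and a level shift at a known date. Then $\|\psi^\circ\|\asymp\sqrt n$, and we put $v=\psi^\circ/\|\psi^\circ\|$. Perform Steps 1–3 with $\beta=1$ and $q=2$, omitting the blocks that contain a jump. Define
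$$\mathbf U=\sum_kv_k\tilde{\mathbf Z}_k,\qquad\hat\vartheta=\hat{\mathbf w}^\top\mathbf U/\|\psi^\circ\|.$$

**Theorem 4.1.** *Assume $A_0$–$A_2$ with $d<\frac12$.*

1. *If $\mu=\vartheta\psi$ in (4), then*
$$\hat J^{1/2}\|\psi^\circ\|(\hat\vartheta-\vartheta)\xrightarrow{\mathcal L}\mathcal N(0,1).$$
*Moreover, $\hat J\xrightarrow{\mathbb P}J$. Generalized least squares for $(\mathbf s,\vartheta)$ with the true covariance estimates $\vartheta$ with variance at least $(1+o(1))/(J\|\psi^\circ\|^2)$, so $\hat\vartheta$ is efficient.*
2. *If $\mathbf Z_k=\mathbf s+v_k\mathbf b+\mathbf X_k$ for a fixed $\mathbf b$, then $\mathbf U^\top\hat\Omega^{-1}\mathbf U$ converges in law to a $\chi^2_{T-1}$ variable with noncentrality $J(\mathbf b)$.*

Part 2 gives a test for a trend that needs no estimate of $H$. It has nontrivial power against changes of size $n^{-1/2}$ with any seasonal profile not parallel to $\mathbf a$.

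## 5. Conclusions and perspectives

When one persistent noise drives seasons that respond to it differently, a contrast between seasons measures that noise. Subtracting it restores the independent-data rate for the trend up to and including the unit root. Beyond the unit root, the whole loss comes from not knowing the seasonal coefficients.

The results depend on there being a single source of long memory, as in the SFAR model. They are asymptotic, and we have not studied finite sample performance. Since $J$ is quadratic in the seasonal variation of $\phi$, weak seasonality will require long records. We leave open adaptation to $(\beta,Q)$, seasonal variation that vanishes with $n$, and periods that grow with $n$.

## 6. Proofs of the main results

Put $z(\omega)=1-e^{-i\omega}$. Under $A_1$,
$$\epsilon_t=\int_{-\pi}^\pi G_t\,dW,\qquad G_t(\omega)=e^{it\omega}-\sum_{r<\nu}\binom{t+r-1}{r}z(\omega)^r,\tag{6}$$
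where $W$ is a Gaussian spectral measure with $\mathbb E|dW|^2=f\,d\omega$. Indeed, $G_t=0$ for $1-\nu\le t\le0$ and $\nabla^\nu G_t=z^\nu e^{it\omega}$.

Consider a filter with exponentially decreasing weights whose transfer function is $O(|\omega|^\nu)$. It annihilates the polynomial in (6). Substituting $\lambda=T\omega$, we can therefore compute covariances of such statistics as if $\mathbf X$ were stationary with spectral density
$$F(\lambda)=\frac1T\sum_{j=0}^{T-1}f(\omega_j)\,\mathbf a_j(\lambda)\mathbf a_j(\lambda)^*,\qquad \mathbf a_j(\lambda)=\Phi(e^{-i\lambda})^{-1}(e^{iv\omega_j})_{v\le T},\tag{7}$$
where $\omega_j=(\lambda+2\pi j)/T$ and $|\lambda|\le\pi$. The terms with $j\ge1$ are continuous, and $\mathbf a_0(0)=\mathbf a$.

We also use the following fact. Let $g$ be bounded and continuous at zero, and extend $x\in\mathbb R^n$ by zero. Then
$$\sum_{k\in\mathbb Z}(\nabla x_k)^2=o(\|x\|^2)\quad\Longrightarrow\quad\frac1{2\pi}\int_{-\pi}^\pi|\mathcal Fx|^2g=(g(0)+o(1))\|x\|^2.\tag{8}$$
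This follows from Parseval's identity, since $|g(\lambda)-g(0)|\le\alpha+C_\alpha|z(\lambda)|^2$ for every $\alpha>0$.

### 6.1. Proof of Proposition 2.1

Let $a_D(\lambda)$ be coordinate $u$ minus coordinate $1$ of $\mathbf a_0(\lambda)$, so that $a_D(0)\ne0$. Write $z=z(\lambda)$. Since $e^{iv\lambda/T}=(1-z)^{-v/T}$, the vector $\mathbf a_0'/a_D$ is analytic in $z$ near zero, with real Taylor coefficients. Let $\boldsymbol\gamma_r$ be these coefficients.

The filter from $\mathbf X$ to $\mathbf e$ is $N(\lambda)\mathbf x=\mathbf x'-(x_u-x_1)\sum_{r<q}\boldsymbol\gamma_rz^r$. It satisfies $N(\lambda)\mathbf a_0(\lambda)=O(|\lambda|^q)$. Hence $\mathbf e$ is stationary, and the term $j=0$ of (7) contributes $O(|\lambda|^{2q-2d})$ to $F_e$. Thus $F_e$ is continuous. For the spectral density of $D$ and its cross spectrum with $\mathbf e$, we also obtain
$$F_D\le C|\lambda|^{-2d},\qquad F_D\ge c|\lambda|^{-2d}\ \text{ near }0,\qquad|F_{De}|\le C(1+|\lambda|^{q-2d}).\tag{9}$$

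Since $\boldsymbol\gamma_0=\mathbf a'/(a_u-a_1)$, the kernel of $N=N(0)$ is spanned by $\mathbf a$. The vectors $\mathbf a_j(0)$ form a basis, so the matrix $V$ with columns $N\mathbf a_j(0)$, $j\ge1$, is invertible. By (7),
$$\Omega=V\operatorname{diag}\big(2\pi f(2\pi j/T)/T\big)V^*.$$
Expand $\mathbf b=\sum_jc_j\mathbf a_j(0)$, where $c_j=T^{-1}\sum_v(\Phi(1)\mathbf b)_ve^{-2\pi ijv/T}$. Then $N\mathbf b=V(c_j)_{j\ge1}$, which gives the formula for $J(\mathbf b)$. Finally, $N\mathbf 1=\mathbf 1$. ∎

### 6.2. Proof of Theorem 2.2

It suffices to argue along arbitrary sequences of parameters for which $\Phi$ converges. Pivots refer to the limit. The bounds (9) and the modulus of continuity of $F_e$ are uniform along such a sequence.

**(1) The pivot.** For a pivot, Lemma 7.3 shows that the criterion of Step 1 exceeds $cm\ell^{2d}$ with probability tending to one. For any other $u$, the contrast has spectral density at most $C+(o(1)+C\lambda^2)|\lambda|^{-2d}$. By (17), its criterion has mean $o(m\ell^{2d})$. So a pivot is selected with probability tending to one. There are finitely many pivots, and we may fix one.

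**(2) The regression.** Treat one coordinate of $\mathbf Z'$, with error sequence $e$, and a general block length $L$. Put
$$\Delta_r=\hat\gamma_r-\gamma_r,\qquad x_r=L^{d-r}\Delta_r,\qquad R_{j,L}=\big(L^{r-d}[\nabla^rD]_{j,L}\big)_{r<q}.$$
Let $\hat\Gamma=M^{-1}\sum_jR_{j,L}R_{j,L}^\top$, $\Gamma=\mathbb E\hat\Gamma$ and $\Lambda=M^{-1}\operatorname{diag}(L^{2r-2d})$. The normal equations are
$$(\hat\Gamma+\Lambda)x=\frac1M\sum_jR_{j,L}\big([e]_{j,L}+[\mu]_{j,L}\big)-M^{-1/2}\Lambda^{1/2}\gamma .\tag{10}$$
By Lemma 7.3, the event $\mathcal A_L=\{\hat\Gamma\ge cI\}$ has probability $1-O(1/M)$. Take the inner product of (10) with $x$, and use $x^\top\Lambda x=|\Delta|^2/M$. The same lemma gives
$$\mathbb E\big[(|x|^2+|\Delta|^2/M)1_{\mathcal A_L}\big]\le C\big(M^{-1}+L^{-2\min(d,1)}+nM^{-2\beta-2}\big).\tag{11}$$
For $L=\ell$, put $\kappa^2=m^{-1}+\ell^{-2\min(d,1)}$. Then
$$|\Delta_r|=O_{\mathbb P}\big(\kappa\min(\ell^{r-d},\sqrt m)\big).\tag{12}$$
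Here $\kappa$ decreases as a power of $n$, and $m\kappa^2\le2$ if $d\ge\frac14$.

Collecting the coordinates, we have
$$\tilde{\mathbf Z}_k=\text{const}+\mu(k/n)\mathbf 1+\mathbf e_k+\boldsymbol\rho_k,\qquad\boldsymbol\rho_k=-\sum_r\boldsymbol\Delta_r\nabla^rD_k+\boldsymbol\rho_k^\partial .\tag{13}$$
The term $\boldsymbol\rho^\partial$ is supported on $k<q$. It has size $O_{\mathbb P}(1+|\boldsymbol\Delta|)=o_{\mathbb P}(\sqrt m)$, because $\mathcal W$ is uniformly bounded.

**(3) The weights.** Take $L=\lceil\ell/\log n\rceil$. By Lemma 7.3, the block coefficients of $\mu$ have mean square $O(nM^{-2\beta-1})=o(1)$. Those of $\boldsymbol\rho$ have mean square
$$O_{\mathbb P}\Big(\sum_r|\boldsymbol\Delta_r|^2L^{2d-2r}\Big)=O_{\mathbb P}(\kappa^2\log^{2q}n)=o_{\mathbb P}(1).$$
The empirical second moment matrix of the coefficients of $\mathbf e$ tends to $\Omega$. Hence $\hat\Omega-\Omega$, $\hat J-J$ and $\hat{\mathbf w}-\mathbf w$ are $o_{\mathbb P}(1)$, where $\mathbf w=\Omega^{-1}\mathbf 1/J$.

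**(4) The remainder.** Let $\Pi$ be the projection of Lemma 7.4, and put $p(\lambda)=\|\Pi(e^{ik\lambda})_{k\le n}\|^2$. That lemma gives
$$p\le n,\qquad\int p\le Cm,\qquad\int\lambda^2p\le Cm/\ell .$$
We bound $|\boldsymbol\Delta_r|^2\|\Pi\nabla^rD\|^2$ in three cases.

* If $r<\nu$, then $d>\frac12$, and Lemma 7.1(a) gives $\mathbb E\|\nabla^rD\|^2\le Cn^{2d-2r}$. By (12), the term is $O_{\mathbb P}(m^{2d-2r-1})$.
* If $\nu\le r\le d$, then $\mathbb E\|\Pi\nabla^rD\|^2\le C\int|\lambda|^{2r-2d}p\le Cm\ell^{2d-2r}$, by splitting the integral at $1/\ell$. The term is $O_{\mathbb P}(m\kappa^2)=o_{\mathbb P}(m)$.
* If $r>d$, put $s=\min(r-d,1)$. Hölder's inequality gives $\int|\lambda|^{2s}p\le Cm\ell^{-s}$, so the term is $O_{\mathbb P}(m^2\kappa^2\ell^{-s})$. For $d\ge\frac14$ this is $o_{\mathbb P}(m)$ because $m\kappa^2\le2$. For $d<\frac14$ it is $o_{\mathbb P}(m)$ because $s\ge\frac34$ and $\ell\ge m^2$.

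Therefore
$$\|\Pi\boldsymbol\rho\|^2=o_{\mathbb P}(m)+O_{\mathbb P}(m^{2d-1}).\tag{14}$$

**(5) The smoother.** Now put $e=\mathbf w^\top\mathbf e$. Its spectral density is continuous and equals $1/(2\pi J)$ at zero. By (8) and Lemma 7.4,
$$\mathbb E\|S_he\|^2=J^{-1}\operatorname{tr}S_h^2+o(m).$$
Also $\|(I-S_h)\mu\|^2\le h^{2\beta}\mu^\top K\mu\le nQh^{2\beta}$. Both $\|S_he\|^2$ and $\langle S_he,(I-S_h)\mu\rangle$ have variance $O(m)$. Using (5), we obtain
$$\|S_h(\mu+e)-\mu\|^2\le n\mathcal P_n(J)+o_{\mathbb P}(m),\qquad n\mathcal P_n(J)\asymp m.$$
With probability tending to one, $S_{\hat h}=S_{\hat h}\Pi$. On that event,
$$\|(S_{\hat h}-S_h)(\mu+e)\|\le|\hat h^\beta-h^\beta|\,\|K^{1/2}\Pi(\mu+e)\|=o_{\mathbb P}(\sqrt m).$$
Moreover, $\|\Pi(\hat{\mathbf w}-\mathbf w)^\top\mathbf e\|=o_{\mathbb P}(\sqrt m)$. The smoother preserves constants, and centring is a contraction. Hence (13) and (14) give
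$$\|\hat\mu-\mu^\circ\|\le(1+o_{\mathbb P}(1))\sqrt{n\mathcal P_n(J)}+O_{\mathbb P}(m^{d-1/2}).$$
This proves parts 1 and 2. If $\Phi$ is known, then $\boldsymbol\Delta=0$ and the last term is absent, which proves part 4.

**(6) The case $d=\beta+1$.** The number of block lengths used has order $\log n$, and $c\sqrt m\le M\le m$ for each. All the events $\mathcal A_L$ hold together with probability tending to one. The right side of (11) is $O(nM^{-2d})$.

Let $\bar\Delta$ be the averaged error. For $1\le r<d$, (11) and Lemma 7.1(a) give $\bar\Delta_r^2\|\nabla^rD\|^2=O_{\mathbb P}(n/m)$. Also $|\bar\Delta|^2=O_{\mathbb P}(nm^{-3/2})$, while $\|\Pi\nabla^rD\|^2=O_{\mathbb P}(m)$ for $r\ge d$. Thus the terms with $r\ge1$, the boundary term and the smoothing error contribute $o_{\mathbb P}(n/\log^2n)$ to the squared norm.

Since $\|D\|=O_{\mathbb P}(n^d)$, it remains to show that
$$\sum_L(n/L)^dx_{0,L}=O_{\mathbb P}(\sqrt n),\tag{15}$$
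where $x_{0,L}$ is coordinate $r=0$ of the solution of (10). On $\mathcal A_L$, the terms in $e$ and $\gamma$ contribute $O(M^{d-1/2})$ in mean. Their sum over $L$ is $O(m^{\beta+1/2})=O(\sqrt n)$.

In the term in $\mu$, replace $\hat\Gamma$ by $\Gamma$. On $\mathcal A_L$, the error is at most $C\|\hat\Gamma-\Gamma\|\,M^\beta|\sum_jR_{j,L}[\mu]_{j,L}|$. Its mean is $O(\sqrt{n/M})$, which is summable to $o(\sqrt n)$. What remains is a linear combination of the $R_{j,L}$ with deterministic coefficients. By Lemma 7.3(a) and (c), its variance is at most
$$C\sum_LM^{2\beta}\sum_j[\mu]_{j,L}^2\le Cn.$$
This proves (15) and part 3. ∎

### 6.3. Proof of Proposition 2.3

Now $\tilde D=\text{const}+D+b_D\mu$, where $b_D=b_u-b_1$. Lemma 7.3(c) gives $\sum_j(\ell^r[\nabla^r\mu]_j)^2\le Cm$ for each $r<q$, so Step 1 still selects a pivot.

The regressors $R_{j,\ell}$ change by deterministic vectors of mean square $O(\ell^{-2d})$. The regression error is $[\mathbf e]_j$ plus a deterministic sequence of bounded mean square. Hence $\hat\Gamma$ changes by $o_{\mathbb P}(1)$ and the sum in (10) remains $O_{\mathbb P}(\kappa)$ after division by $m$. So (12) and (14) still hold.

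In (13), $\mu\mathbf 1$ is replaced, for $k\ge q$, by
$$\mu\,\hat{\mathbf c}-b_D\sum_{r\ge1}\hat{\boldsymbol\gamma}_r\nabla^r\mu,\qquad\hat{\mathbf c}=\mathbf b'-b_D\hat{\boldsymbol\gamma}_0\xrightarrow{\mathbb P}N\mathbf b\ne0 .$$
The sum has norm $o_{\mathbb P}(1)$, because $\|\nabla^r\mu\|=O(n^{-1/2})$ for $r\ge1$. Finally, $\|(I-S_{1/m})\mu\|^2+\|S_{1/m}\mathbf e\|^2=O_{\mathbb P}(m)$. ∎

### 6.4. Proof of Theorem 3.1

Fix a small $\alpha>0$ and let $h=h(J)$. Draw
$$\mu(x)=\sum_{j:\ \alpha\le\pi jh<1}\theta_j\sqrt2\sin(\pi jx),$$
where the $\theta_j$ are independent centred normal variables with variances
$$\tau_j^2=\frac{1-\alpha}{nJ}\big((\pi jh)^{-\beta}-1\big).$$
By (5), the squared Sobolev norm $\sum_j(1+(\pi j)^{2\beta})\theta_j^2$ has mean at most $(1-\alpha)Q+o(1)$ and variance $O(1/m)$. Thus $\mathbb P(\mu\in\mathcal W)\to1$.

On the grid, $\|\mu\|^2=n|\theta|^2$ and $\sum_{k\in\mathbb Z}(\nabla\mu_k)^2\le C\ell^{-2}\|\mu\|^2$. By Lemma 7.5, the information matrix for $\theta$ is eventually at most $nJ(1-\alpha)^{-1}I$. The posterior is therefore Gaussian, with a nonrandom covariance between
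$$\frac{1-\alpha}{nJ}\operatorname{diag}\big(1-(\pi jh)^\beta\big)\quad\text{and}\quad\frac{C_\alpha}nI .$$
Its trace is at least $(1-C\alpha)\mathcal P_n(J)$ for large $n$. Centring reduces the trace by $O(1/n)$.

By Anderson's inequality, a ball of given radius has the largest posterior probability when centred at the posterior mean. The error $\mathcal E_n$ of that mean has expectation equal to the reduced trace, and variance $O(m/n^2)=o(\mathcal P_n^2)$. Chebyshev's inequality proves the claim, since $\alpha$ is arbitrary. Only an upper bound on the information was used, which gives the last assertion. ∎

### 6.5. Proof of Theorem 3.2

We change $\phi$ so that a small multiple of the noise is added to every season, and then hide that multiple in the trend.

**(1) The two models.** Put $\sigma_n=\sum_{j\le m}j^{\beta-d}$. Then $\sigma_n^{-2}\asymp r_n$ and $\sigma_n\ge cm^{\beta+1-d}$. For constants $A\ge1$ and $0<\alpha\le1$, define
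$$\delta=\frac{A\alpha\,n^{1/2-d}}{\sigma_n},\qquad\frac1{1-\phi_n(u)}=\frac1{1-\phi(u)}+\delta .$$
Since $d\ge1$, both $n\delta^2$ and $n^{2d-2}\delta^2$ tend to zero.

In both models draw $\mu_\theta=\sum_{j\le m}\theta_j\varphi_j$, using the functions of Lemma 7.1(b). The $\theta_j$ are independent centred normal variables, independent of $\epsilon$, with variances $\tau_j^2=\alpha^2\sigma_n^{-1}j^{-d-\beta}$.

The squared Sobolev norm of $\mu_\theta$ is at most $C\sum j^{2\beta}\theta_j^2$. This bound has mean $C\alpha^2$ and variance $O(\max_jj^{\beta-d}/\sigma_n)$. Hence $\mathbb P(\mu_\theta\notin\mathcal W)\le C\alpha^2$. For $d\le\beta+1$ and small $\alpha$, this probability tends to zero.

**(2) Conditioning.** Write $\epsilon=\epsilon^0+\eta$ as in Lemma 7.5. Every linear statistic of $\epsilon^0$ has variance at most that of the same statistic of $\epsilon$.

Given $(\epsilon^0,\theta)$, the seasons are independent Gaussian AR(1) sequences started at zero, plus a mean. Their inverse covariance matrices are bounded. The Kullback–Leibler divergence between their centred laws under $\phi_n$ and $\phi$ is $O(n\delta^2)$.

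The function $(1-\phi_n(u)z)^{-1}-(1-\phi(u)z)^{-1}$ is $O(\delta)$ on a disc of radius greater than one, and equals $\delta$ at $z=1$. The difference between the conditional means is therefore
$$\delta\epsilon^0_{kT}+\delta y_{k,u},$$
where $y_{k,u}$ is an exponentially weighted sum of increments of $\epsilon^0$. By Lemma 7.1(a), or by stationarity of the increments when $\nu=1$,
$$\delta^2\sum_{k,u}\mathbb Ey_{k,u}^2\le C\delta^2(n+n^{2d-2})\to0.$$

Expand $\epsilon^0_{kT}=\sum_j\xi_j\varphi_j(k/n)$ by Lemma 7.1(b). Put $g=\delta\sum_{j\le m}\xi_j\varphi_j$ and $g^\perp=\delta\sum_{j>m}\xi_j\varphi_j$. Then
$$\mathbb E\|g^\perp\|^2\le C\delta^2n^{2d}m^{1-2d}\le CA^2,\qquad\mathbb E\sum_{j\le m}\frac{\delta^2\xi_j^2}{\tau_j^2}\le CA^2.\tag{16}$$

**(3) Comparison.** Conditionally on $\epsilon^0$, let $P_0$ be the law of $(\theta,\mathbf Z)$ under $\phi$. Let $P_1$ be the law of $(\theta+\delta(\xi_j)_{j\le m},\mathbf Z)$ under $\phi_n$. For equal first components, the means of $\mathbf Z$ differ only by $g^\perp+\delta y$. The chain rule and (16) give
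$$\mathbb E\,\mathrm{KL}(P_1\|P_0)\le CA^2$$
for large $n$, with $C$ independent of $A$ and $\alpha$.

**(4) Separation.** Summation by parts gives $|[x]_{0,n}|\le C\|x^\circ\|$. By (17), the Gaussian variable $[(\epsilon_{kT})_k]_{0,n}$ has variance at least $cn^{2d}$, to which $\eta$ contributes $O(1)$. Also $\|g^\perp\|=o_{\mathbb P}(\delta n^d)$ by (16). Thus, with probability at least $\frac12$ over $\epsilon^0$,
$$\|g^\circ\|\ge c\delta n^d\quad\text{and}\quad\mathrm{KL}(P_1\|P_0)\le4CA^2.$$

For a first component $\theta$, the true trend is $\mu_\theta$ under $P_0$ and $\mu_\theta-g$ under $P_1$. No estimate is closer than $\|g^\circ\|/2$ to both centred trends. We apply the inequality $P_0(E^c)+P_1(E)\ge\frac12e^{-\mathrm{KL}(P_1\|P_0)}$, valid for every event $E$ (Tsybakov, 2009, Lemma 2.6). After averaging over $\epsilon^0$, it gives
$$\max_\varphi\sup_{\mu\in\mathcal W}\mathbb P_{\varphi,\mu}\big(\mathcal E_n(\tilde\mu)\ge cA^2\alpha^2\sigma_n^{-2}\big)\ge\tfrac18e^{-4CA^2}-\mathbb P(\mu_\theta\notin\mathcal W).$$
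For $d\le\beta+1$, fix $\alpha$ small and take $A$ as large as $C_0$ requires. For $d>\beta+1$, take $A=1$ and $\alpha$ small. ∎

### 6.6. Proof of Theorem 4.1

Write $\psi$ as a Lipschitz function plus a step function. The latter has zero coefficients in the retained blocks, and only boundedly many blocks are omitted. So parts (1)–(3) of Section 6.2 apply.

Since $|\mathcal Fv|^2\le n$ and $\|v\|=1$, (9) gives $\sum v_kD_k=O_{\mathbb P}(n^d)$. Since $\sum_{k\in\mathbb Z}|\nabla v_k|=O(n^{-1/2})$, summation by parts gives $\sum v_k\nabla^rD_k=O_{\mathbb P}(n^{-1/2})$ for $r\ge1$. By (12),
$$\sum_kv_k\boldsymbol\rho_k=O_{\mathbb P}\big(m^{d-1/2}+(m/\ell)^d+\sqrt{m/n}\big)=o_{\mathbb P}(1).$$
Hence $\mathbf U=\vartheta\|\psi^\circ\|\mathbf 1+\sum v_k\mathbf e_k+o_{\mathbb P}(1)$. By (8), the sum converges in law to $\mathcal N(0,\Omega)$. This gives the limit in part 1 for a fixed pivot. The variance bound follows from the Cramér–Rao inequality in the submodel with trend $\vartheta\psi^\circ$, together with Lemma 7.5.

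For part 2 we may take $\mathbf s=0$. Let
$$\mathbf U^*=\sum_{k\ge q}v_k\Big(\mathbf Z_k'-\sum_r\boldsymbol\gamma_r\nabla^r\tilde D_k\Big).$$
When $\mathbf b=0$, both $\mathbf U-\mathbf U^*$ and $\hat\Omega-\Omega$ are $o_{\mathbb P}(1)$. By Lemma 7.5, the shift $(v_k\mathbf b)$ has bounded information, so contiguity extends these statements to every $\mathbf b$. The vector $\mathbf U^*$ is Gaussian, with mean tending to $N\mathbf b$ and covariance tending to $\Omega$. Proposition 2.1 gives the stated limit.

It remains to allow a random pivot. For two pivots, $N_1$ and $N_2$ have the same kernel, so $N_2=VN_1$ for an invertible $V$. Then $V\mathbf 1=\mathbf 1$ and $\Omega_2=V\Omega_1V^\top$. The spectral density of $\mathbf e^{(2)}-V\mathbf e^{(1)}$ is continuous and vanishes at zero. By (8), the two versions of each normalized statistic differ by $o_{\mathbb P}(1)$. ∎

## 7. Auxiliary results

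**Lemma 7.1.** *Assume $A_1$ with $d>\frac12$.*

*(a) For $r<\nu$, $\mathbb E(\nabla^r\epsilon_t)^2\le C(1+|t|)^{2d-2r-1}$.*

*(b) Let $\varphi_1,\varphi_2,\dots$ be $1,\cos(\pi x/2),\sin(\pi x/2),\cos(\pi x),\dots$. There are linear statistics $\xi_j$ of $\epsilon$ such that*
$$\epsilon_{kT}=\sum_{j\le4n}\xi_j\varphi_j(k/n)\quad(1\le k\le n),\qquad\mathbb E\xi_j^2\le Cn^{2d-1}j^{-2d}.$$
*Moreover, $\|\sum_{j\le4n}x_j\varphi_j\|^2\le4n\sum x_j^2$ for all real $x_j$.*

*Proof.* Write $\epsilon_t=U_t+V_t$, where $V_t=\int_{|\omega|>1/n}e^{it\omega}dW$. Let $|t|\le Cn$. For $|\omega|\le1/n$ we have $|\nabla^rG_t|\le C_rn^{\nu-r}|\omega|^\nu$. This is immediate for $r\ge\nu$, and follows by summation from the initial values for $r<\nu$.

For $s<\nu$, we have $\int_{|\omega|>1/n}|z|^{2s}f\le Cn^{2d-2s-1}$, and the $r$th difference of the corresponding binomial coefficient in (6) is $O(n^{s-r})$. Therefore
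$$\mathbb E(\nabla^rU_t)^2\le C_rn^{2d-2r-1}\qquad\text{for every }r\ge0.$$
The same bound holds for $V$ when $r<\nu$. Taking $n=1+|t|$ proves (a).

For (b), choose $\chi_0\in C_c^\infty(-1,2)$ equal to one on $[0,1]$. The first $4n$ functions form an orthogonal basis on the grid $k/n$, $-n<k\le3n$, with squared norms $2n$ or $4n$. Expand $\chi_0(k/n)\epsilon_{kT}$ in this basis.

After $r$ summations by parts, the contribution of $U$ to $\xi_j$ has variance $O(n^{2d-1}j^{-2r})$. The sequence $V_{kT}$ has spectral density at most $Cn^{2d}(1+n|\lambda|)^{-2d}$. Its contribution has variance at most
$$C_rn^{2d}\int(1+n|\lambda|)^{-2d}(1+n|\lambda-\lambda_j|)^{-2r}d\lambda,$$
where $\lambda_j=\pi\lfloor j/2\rfloor/(2n)$ and distances are taken on the circle. For $r>d+1$ this is $O(n^{2d-1}j^{-2d})$, because $1+n\lambda_j\le(1+n|\lambda|)(1+n|\lambda-\lambda_j|)$. ∎

In the next two lemmas, $L$ either takes one value or runs through distinct powers of two.

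**Lemma 7.2.** *Let $g_0(x)=\min(|x|,x^{-2})$. If $|H_L(\lambda)|\le L^{1/2}g_0(L\lambda)$, then*
$$\int_{-\pi}^\pi\Big|\sum_{L,j}x_{L,j}H_L(\lambda)e^{ijL\lambda}\Big|^2d\lambda\le C\sum_{L,j}|x_{L,j}|^2 .$$

*Proof.* We have $\sum_Lg_0(L\lambda)\le C$. By Cauchy–Schwarz, the integral is at most
$$C\sum_L\int_{\mathbb R}g_0(y)\Big|\sum_jx_{L,j}e^{ijy}\Big|^2dy.$$
The periodization of $g_0$ is bounded, so Parseval's identity finishes the proof. ∎

**Lemma 7.3.** *Fix a pivot, and let the block lengths satisfy $L_0\le L\le n$ for a large constant $L_0$.*

*(a) The covariance matrix of the family $(R_{j,L},[\mathbf e]_{j,L})_{j,L}$ has bounded operator norm. For each $L$, the average over $j$ of a product of two coordinates has variance $O(1/M)$.*

*(b) We have $\mathbb ER_{j,L}R_{j,L}^\top\ge cI$ and $\mathbb ER_{j,L}[\mathbf e]_{j,L}^\top=O(L^{-\min(d,1)})$. Also $\operatorname{Cov}[\mathbf e]_{j,L}\to\Omega$ as $L\to\infty$.*

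*(c) For $\mu\in\mathcal W$ and $0\le r<q$,*
$$\sum_L(n/L)^{2\beta}\sum_j\big(L^r[\nabla^r\mu]_{j,L}\big)^2\le Cn.$$

*Proof.* Put $y=L\lambda$, $\zeta=L(1-e^{-iy/L})$ and $\chi_L(y)=L^{-1}\sum_k\chi(k/L)e^{iky/L}$. On $|y|\le\pi L$ we have $|\zeta|\asymp|y|$. Summation by parts gives $|\chi_L(y)|\le C_s(1+|y|)^{-s}$ for every $s$.

The functional $x\mapsto L^r[\nabla^rx]_{j,L}$ has transfer function $L^{1/2}\zeta^{q+r}\chi_L(y)e^{ijy}$. So for two series with cross spectrum $F_{x\tilde x}$,
$$\mathbb E\big(L^r[\nabla^rx]_{j,L}\,L^s[\nabla^s\tilde x]_{j,L}\big)=\int_{-\pi L}^{\pi L}\zeta^r\bar\zeta^s|\zeta|^{2q}|\chi_L(y)|^2F_{x\tilde x}(y/L)\,dy.\tag{17}$$

By (9) and $q\ge d+1$, we have $L^{-d}|\zeta|^{q+r}|\chi_L|F_D^{1/2}\le Cg_0(y)$. The analogous bound holds for $\mathbf e$. Lemma 7.2 gives the first claim of (a). The second follows because centred jointly Gaussian vectors $U,V\in\mathbb R^M$ satisfy
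$$\operatorname{Var}(U^\top V)\le2M\|\operatorname{Cov}U\|\,\|\operatorname{Cov}V\|.$$

For (b), let $x\in\mathbb R^q$ be a unit vector. By (9) and (17),
$$\mathbb E(x^\top R_{j,L})^2\ge c\int_1^2\Big|\sum_rx_r\zeta^r\Big|^2|\chi_L|^2dy .$$
On $[1,2]$, $\zeta$ converges uniformly to $iy$, and $\chi_L$ to the Fourier transform of $\chi$. That transform is a nonzero entire function, so the limit is positive uniformly in $x$. The cross moment is $O(L^{-d}+L^{d-q})$ by (9). By dominated convergence and Plancherel's identity, the covariance of $[\mathbf e]_{j,L}$ tends to $2\pi F_e(0)\int(\chi^{(q)})^2=\Omega$.

For (c), the sequence $n^\beta\nabla^\beta\mu$ has squared norm at most $nQ$, by Lemma 7.4. The number $(n/L)^\beta L^r[\nabla^r\mu]_{j,L}$ is a linear functional of this sequence, with transfer function $L^{1/2}\zeta^{q+r-\beta}\chi_Le^{ijy}$. Since $q>\beta$, Lemma 7.2 and duality give the bound. ∎

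**Lemma 7.4.** *For $\mu\in\mathcal W$ we have $\mu^\top K\mu\le nQ$. Let $h\asymp1/m$, and let $\Pi$ project on the eigenvectors of $K$ with eigenvalue at most $(2/h)^{2\beta}$. Then*
$$\operatorname{rank}\Pi\le Cm,\qquad\operatorname{tr}S_h^2\sim\frac{2\beta^2}{\pi(\beta+1)(2\beta+1)h}.$$
*Every $x$ in the range of $\Pi$, extended by zero, satisfies $\sum_{k\in\mathbb Z}(\nabla x_k)^2\le C\|x\|^2/\ell$.*

*Proof.* The number $n^\beta\nabla^\beta\mu_k$ is an average of $\mu^{(\beta)}$ against a cardinal B-spline. The integer translates of this spline sum to one, so Jensen's inequality gives the first claim.

The matrix $K$ differs by rank at most $\beta$ from a circulant matrix with eigenvalues $(2n\sin(\pi j/n))^{2\beta}$, $0\le j<n$. Interlacing gives the rank bound and $\operatorname{tr}S_h^2\sim(\pi h)^{-1}\int_0^1(1-y^\beta)^2dy$.

If $x=\Pi x$, then $\|\nabla^\beta x\|\le C\ell^{-\beta}\|x\|$, with differences taken inside $\{1,\dots,n\}$. On an interval of length $\ell$, write $x=P+y$, where the polynomial $P$ of degree below $\beta$ interpolates the first $\beta$ values. On that interval,
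$$\|\nabla P\|\le C\|P\|/\ell,\qquad\|\nabla^ry\|\le\ell^{\beta-r}\|\nabla^\beta x\|\quad(r=0,1).$$
Summing over a cover with bounded overlap gives $\|\nabla x\|\le C\|x\|/\ell$. The two boundary jumps are controlled by
$$\max_kx_k^2\le\|x\|^2/n+2\|x\|\,\|\nabla x\|\le C\|x\|^2/\ell.\qquad∎$$

**Lemma 7.5.** *Assume $A_0$ and $A_1$, and let $\Sigma_n$ be the covariance matrix of $(\mathbf X_k)_{k\le n}$.*

*(a) We can write $\epsilon=\epsilon^0+\eta$ with independent centred Gaussian summands. Here $\eta_t=0$ for $t\le T$, and the $\eta_t$ with $t>T$ are independent $\mathcal N(0,c_0)$ variables, for some $c_0>0$. In particular, $\Sigma_n\ge cI$.*

*(b) If $x$ satisfies the hypothesis of (8) and $\mathbf y=(x_k\mathbf b)_{k\le n}$, then*
$$\mathbf y^\top\Sigma_n^{-1}\mathbf y\le(J(\mathbf b)+o(1))\|x\|^2.$$

*Proof.* Since $f$ is bounded below, we can split off from $W$ an independent part $W^1$ with constant density $c_0/(2\pi)$. Put $\eta_t=1_{\{t>T\}}\int e^{it\omega}dW^1$. The correction term in $G_t$ involves only $e^{is\omega}$ with $s\le0$, so $\epsilon-\eta$ is independent of $\eta$. The triangular map from $\eta$ to the observations has a bounded inverse, given by $\Phi$. This proves (a).

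For (b), let $g$ be the scalar sequence whose cycles are $\Phi(B)\mathbf y_k$, with $\mathbf y$ extended by zero. It has finite support in $t>T$. Put $V=(2\pi)^{-1}\int(\mathcal Fg/f)\,dW$. By (6), $\mathbb E(\epsilon_tV)=g_t$, and hence $\mathbb E(\mathbf X_kV)=\mathbf y_k$. Projecting $V$ on the observations gives
$$\mathbf y^\top\Sigma_n^{-1}\mathbf y\le\mathbb EV^2=\frac1{2\pi}\int_{-\pi}^\pi|\mathcal Fx(\lambda)|^2\,\frac1{2\pi T}\sum_{j=0}^{T-1}\frac{\big|\sum_v(\Phi(e^{i\lambda})\mathbf b)_ve^{iv\omega_j}\big|^2}{f(\omega_j)}\,d\lambda .$$
The weight multiplying $|\mathcal Fx|^2$ is continuous. Its term $j=0$ vanishes at $\lambda=0$ because $d>0$, so its value there is $J(\mathbf b)$. Now apply (8). ∎
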